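\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathbf{M}}
\newcommand{\Db}{\overline{D}}

\begin{document}

\title[Stationary control of the heat equation]
{A short proof of Zhang's theorem on stationary control of the heat
equation, in corrected form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a corrected form of Q. S. Zhang's theorem on
stationary controls for the heat equation, on a closed manifold or on a
smooth domain in it with zero boundary values.

(a). Any $L^2$ initial value can be steered to any smooth state $z$ that
vanishes on the boundary. The control acts on the whole domain, and is zero
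until a chosen time and stationary afterwards. For Zhang's final states and
switching times before the final time, we prove his heat kernel formula with
the times $2^k\tau$ replaced by $k\tau$, where $\tau$ is the duration of the
control. On a closed manifold a constant is added. On a domain with boundary
the formula requires all $\Delta^jz$ to vanish there. We show that these
changes are necessary.

(b). If an integrable control, stationary from time $0$ on, steers $u_0$ to
zero, then the support of $u_0$ lies in that of the control. The proof uses
the positivity of the coefficients of one power series in place of time
analyticity.

(c). The same argument shows that Zhang's series for inverting the heat flow
converges in $L^2$ all the way back to the initial time.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about steering the heat equation from one given state to
another by a source that is switched on once and then left unchanged. Let
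$D$ be a smooth domain in a compact Riemannian manifold $\M$ without
boundary, or $D=\M$. Given $u_0$, $z$ and times $T_0$, $T$, one looks for
$f=f(x)$ such that the problem
\begin{equation}\label{cp}
\begin{cases}
\Delta u-\partial_tu=f(x)\,\chi_{[T_0,T]}(t) &\text{in } D\times(0,T],\\
u=0 &\text{on } \partial D\times(0,T],\\
u(\cdot,0)=u_0,\quad u(\cdot,T)=z
\end{cases}
\end{equation}
has a solution. Throughout, $\tau=T-T_0$, and $G=G(x,t,y)$ is the Dirichlet
heat kernel of $D$.

When the source may depend on time, the theorems of Lebeau and Robbiano
\cite{LR} and of Fursikov and Imanuvilov \cite{FI} steer every
$u_0\in L^2(D)$ to every state that the free heat flow reaches at time $T$,
and they do so from any subdomain. For a stationary source, two questions
arise.

\smallskip
Question 1: Is there an explicit control $f$ if all of $D$ may be used?

Question 2: Is a proper subdomain enough?
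\smallskip

Both are addressed by the main theorem of Zhang \cite[Theorem 2.1]{Z}, which
asserts the following.

\smallskip
{\it (a). Let $u_0\in L^2(D)$, and let $z\in C^\infty(D)\cap C_0(D)$ satisfy
$|\Delta^jz|\le CA^jj!$ for all $j\ge0$. If
$0\le\tau<\delta=\min\{\frac1{2A},\frac T{1+2e}\}$, then \eqref{cp} has a
continuous solution, smooth for $t\ne T_0$, with the control
$f\in C^\infty(D)\cap C_0(D)$ defined by
\begin{gather}
f(x)=\int_D\sum_{k=1}^\infty\Delta_yG(x,2^k\tau,y)\,
\big(b(y)-u(y,T_0)\big)\,dy,\label{old}\\
b=\sum_{j=0}^\infty\frac{(-\tau)^j}{j!}\,\Delta^jz.\label{b}
\end{gather}
If the free heat flow reaches $z$ at time $T$, one may take
$\delta=\frac T{1+2e}$.

(b). Let $T_0=0$ and $z=0$. If $f\in L^1(D)$ is supported in a proper
subdomain $D_0\Subset D$, and $u_0\in C_0(D)$ does not vanish in
$D\setminus D_0$, then \eqref{cp} has no solution in $C((0,T],L^2(D))$.}
\smallskip

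Part (a) is false as printed, so what we prove is a corrected statement.
There are four corrections, and Section 3 shows that each is necessary.
\begin{enumerate}
\item[(i)] The value $\tau=0$ must be excluded.
\item[(ii)] In \eqref{old}, $2^k$ must be replaced by $k$.
\item[(iii)] If $D=\M$, a constant must be added to \eqref{old}.
\item[(iv)] If $\partial D\neq\emptyset$, the formula involving $b$ requires
$\Delta^jz=0$ on $\partial D$ for all $j$, and the conclusion $f\in C_0(D)$
requires it for $j=1$. The existence of a smooth control requires neither.
\end{enumerate}
With these corrections we prove all of the theorem, on a longer range of
times. Part (b) needs no correction.

The argument of \cite{Z} constructs $u$ as a power series in $t-T$. It uses
Gaussian bounds for $G$ and $\partial_tG$, a parabolic mean value
inequality, volume comparison, iterated energy estimates, factorial bounds
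for $\Delta^jf$, and the time analyticity theorem of \cite{DZ}. We know of
no other proof of the whole theorem. The proof in Section 2 uses none of
these tools. It needs only the eigenfunction expansion and the basic
regularity of the heat flow. For (a), we write down the solution and check
its final value by a telescoping sum. For (b), we solve for the initial
value in terms of the control:
\begin{equation}\label{key}
u_0=\sum_{j=0}^\infty\frac{T^{j+1}}{(j+1)!}\,(-\Delta)^jf .
\end{equation}
All terms have the same sign on each eigenfunction, so the series converges
in $L^2$ without any estimate. Each term vanishes outside the support of
$f$, and hence so does $u_0$.

The first of these ideas is classical. Recovering a stationary source from
the final state is a well studied inverse problem; see Rundell \cite{R},
Prilepko and Orlovsky \cite{PO}, and the book \cite{POV}. Its reduction to
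the inversion of $I-e^{\tau\Delta}$ by a geometric series is standard there;
for the corresponding iteration see \cite[Sections 3 and 4]{V}. Step 1 below
is a pointwise version of this device. The function $b$ is from \cite{Z}, as
is a fixed point relation for $f$ that leads to the same series. Lemma
\ref{lelocal} is an elementary instance of the calculus of analytic vectors
\cite{N}. Our contribution is to show that these elementary tools give the
whole theorem, in particular part (b) through \eqref{key}, and to correct
its statement.

Section 4 contains two by-products. The time dependent controls of
\cite[Section 3]{Z} are not considered here.

\section{Stationary controls in the full domain and in a subdomain}

We first fix the notation. Manifolds and domains are connected, and $\Delta$
is the Laplace--Beltrami operator. The space $C_0(D)$ consists of the
continuous functions on $\Db$ that vanish on $\partial D$. If $D=\M$, all
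boundary conditions are void. The following textbook facts will be used; see
\cite[Chapters 5 and 6]{T} and \cite[Chapters I, VI and VII]{C}.

\begin{enumerate}
\item[(H1)] $L^2(D)$ has an orthonormal basis of real functions
$\eta_m\in C^\infty(\Db)\cap C_0(D)$ with $\Delta\eta_m=-\lambda_m\eta_m$
and $0\le\lambda_m\to\infty$. For $h\in L^1(D)$ we write
$\hat h(m)=\int_Dh\eta_m$. The heat semigroup on $L^2(D)$ is
\[
P_th=\sum_me^{-\lambda_mt}\,\hat h(m)\,\eta_m ,
\]
and for $t>0$ it has the smooth symmetric kernel $G$.

\item[(H2)] For $t>0$ and each $l$, the map $P_t:L^2(D)\to C^l(\Db)$ is
bounded. The function $P_th(x)$ is smooth on $\Db\times(0,\infty)$, solves
the heat equation and vanishes on $\partial D$. Hence the same holds for
$\Delta^jP_th=\partial_t^jP_th$. As $t\to0$ we have $P_th\to h$ in $L^2(D)$,
and uniformly if $h\in C_0(D)$.

\item[(H3)] If $h\in C^2(D)\cap C_0(D)$ and $\Delta h$ is bounded, then
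$\widehat{\Delta h}(m)=-\lambda_m\hat h(m)$.
\end{enumerate}

Fact (H3) is Green's formula. It applies when $\partial D\ne\emptyset$
because, by the maximum principle, $h$ equals the $W^{2,p}$ solution
($p$ large) of the Dirichlet problem with right hand side $\Delta h$.

The span of the $\eta_m$ is dense in $C_0(D)$: apply $P_t$ to the partial
sums of the expansion of $h\in C_0(D)$, and use (H2). Consequently an $L^1$
function is determined by its coefficients.

Let $\Pi$ be the orthogonal projection onto the eigenspace of the eigenvalue
$0$. Thus $\Pi h$ is the mean value of $h$ if $D=\M$, and $\Pi h=0$ if
$\partial D\neq\emptyset$. In both cases $\Pi P_t=P_t\Pi=\Pi$.

Initial values are taken in the $L^2$ sense. For $f\in L^1(D)$, solutions of
\eqref{cp} are understood in the weak sense or, as in \cite{Z}, through
Duhamel's formula. In either case, testing with $\eta_m$ gives
\begin{equation}\label{mode}
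\hat z(m)=e^{-\lambda_mT}\,\hat u_0(m)
-\hat f(m)\int_0^\tau e^{-\lambda_ms}\,ds .
\end{equation}
For bounded $f$, classical solutions obey Duhamel's formula by the maximum
principle, so they satisfy \eqref{mode} too.

\begin{theorem}\label{thmain}
Let $\M$ be a compact Riemannian manifold without boundary, and let $D$ be a
smooth domain in $\M$ or $D=\M$. Let $u_0\in L^2(D)$ and $0\le T_0<T$. Put
$\tau=T-T_0$ and $v=P_{T_0}u_0$.

(a). Let $z\in C^\infty(D)\cap C_0(D)$ and $c=\tau^{-1}\Pi(u_0-z)$. Then
\begin{equation}\label{f1}
f(x)=\Delta z(x)+\int_D\sum_{k=1}^\infty\Delta_yG(x,k\tau,y)\,
(z-v)(y)\,dy+c
\end{equation}
belongs to $C^\infty(D)$. With this control, \eqref{cp} has a solution $u$
that is continuous on $\Db\times(0,T]$, is smooth in $D\times(0,T]$ for
$t\ne T_0$, and satisfies $u(\cdot,T_0)=v$.

Suppose further that, for some constants $C,A>0$ with $A\tau<1$,
\begin{equation}\label{hyp}
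\Delta^jz\in C_0(D),\qquad |\Delta^jz|\le CA^jj!,\qquad j=0,1,2,\dots
\end{equation}
Then the series \eqref{b} for $b$ converges uniformly,
$f\in C^\infty(\Db)\cap C_0(D)$, and
\begin{equation}\label{f2}
f(x)=\int_D\sum_{k=1}^\infty\Delta_yG(x,k\tau,y)\,
\big(b(y)-u(y,T_0)\big)\,dy+c .
\end{equation}
If $z=P_Tu_1$ with $u_1\in L^2(D)$, this further assumption holds for every
$T_0\in(0,T)$.

(b). Let $T_0=0$, $z=0$ and $f\in L^1(D)$. If \eqref{cp} has a solution
$u\in C((0,T],L^2(D))$, then $u_0=0$ a.e.\ on every open subset of $D$ on
which $f=0$ a.e. In particular, there is no such solution if $f$ is
supported in a proper subdomain $D_0$ and $u_0\in C_0(D)$ is not identically
zero on $D\setminus D_0$.
\end{theorem}

\begin{remark}
The range $0<\tau<\min\{\frac1{2A},\frac T{1+2e}\}$ of \cite{Z} is contained
in the range $0<\tau<\min\{\frac1A,T\}$, on which \eqref{f2} holds. For
states reached by the free flow, $\delta=\frac T{1+2e}$ improves to
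$\delta=T$. Formula \eqref{f1} needs no growth condition on $z$.
\end{remark}

\begin{remark}\label{reunique}
The integral in \eqref{mode} is positive, so the data determine every
$\hat f(m)$. Hence there is at most one control in $L^1(D)$. When $\Delta z$
is bounded, it is the function \eqref{f1}, which is then bounded by Lemma
\ref{leseries} below.
\end{remark}

The proof uses two short lemmas, one for each part.

\begin{lemma}\label{leseries}
Let $h\in L^2(D)$ and $\tau>0$. The series
$S=\sum_{k=1}^\infty(P_{k\tau}h-\Pi h)$ converges in every $C^l(\Db)$, and
$\Delta^jS\in C_0(D)$ for all $j\ge0$. Moreover
\begin{gather}
S-P_\tau S=P_\tau h-\Pi h,\label{tele}\\
\Delta S(x)=\sum_{k=1}^\infty\Delta P_{k\tau}h(x)
=\int_D\sum_{k=1}^\infty\Delta_yG(x,k\tau,y)\,h(y)\,dy,\label{ker}
\end{gather}
where the series of kernels converges absolutely and uniformly.
\end{lemma}

\begin{proof}
Let $\mu$ be the least positive $\lambda_m$. For $t\ge\tau/2$ we have
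$P_th-\Pi h=P_{\tau/2}(P_{t-\tau/2}h-\Pi h)$. So (H1) and (H2) give
\begin{equation}\label{decay}
\|P_th-\Pi h\|_{C^l(\Db)}\le C_{l,\tau}\,e^{-\mu t}\,\|h\|_{L^2(D)} .
\end{equation}
This proves the convergence. By (H2), $\Delta^j$ of each term lies in
$C_0(D)$, and therefore so does $\Delta^jS$. Identity \eqref{tele} is a
telescoping sum.

Next apply \eqref{decay} to the function $G(x,\tau/2,\cdot)$, with $l=2$ and
$t=(k-\frac12)\tau$. The result is
$|\Delta_yG(x,k\tau,y)|\le C_\tau e^{-\mu k\tau}$ for all $x,y$. Since
$\Delta_xG=\partial_tG=\Delta_yG$, we obtain \eqref{ker}.
\end{proof}

\begin{lemma}\label{lelocal}
Let $\phi(\lambda)=\sum_{j\ge0}a_j\lambda^j$ be an entire function with all
$a_j\ge0$. Let $g,h\in L^2(D)$ satisfy $\hat g(m)=\phi(\lambda_m)\hat h(m)$
for all $m$. Then
\[
g=\sum_{j=0}^\infty a_j(-\Delta)^jh\quad\text{in } L^2(D),
\]
with derivatives taken in the sense of distributions. In particular, $g=0$
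a.e.\ on every open set on which $h=0$ a.e.
\end{lemma}

\begin{proof}
Let $\phi_N(\lambda)=\sum_{j\le N}a_j\lambda^j$. Then
$|\phi_N(\lambda_m)\hat h(m)|\le|\hat g(m)|$. So
$g_N=\sum_m\phi_N(\lambda_m)\hat h(m)\eta_m$ lies in $L^2(D)$, and
$g_N\to g$ in $L^2(D)$ by dominated convergence. For
$\psi\in C_c^\infty(D)$, Parseval's identity gives
$\int_Dg_N\psi=\int_Dh\,\phi_N(-\Delta)\psi$. This says that
$g_N=\phi_N(-\Delta)h$ as a distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}, part (a)]
There are three steps, one for each assertion.

\smallskip
{\it Step 1. The solution and formula \eqref{f1}.}
Apply Lemma \ref{leseries} to $h=z-v$, for which $\Pi h=-\tau c$. Put
$w=z+S\in C^\infty(D)\cap C_0(D)$, and define
\[
u(\cdot,t)=
\begin{cases}
P_tu_0, &0\le t\le T_0,\\
w+P_{t-T_0}(v-w)-(t-T_0)\,c, &T_0\le t\le T.
\end{cases}
\]
Both lines equal $v$ at $t=T_0$. Note that $v-w\in C_0(D)$ if $T_0>0$, and
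that $c=0$ if $\partial D\ne\emptyset$. Hence, by (H2), $u$ has the stated
continuity and smoothness and takes the required initial and boundary
values.

The expression $\Delta u-\partial_tu$ vanishes for $t<T_0$. For $t>T_0$ it
equals $\Delta z+\Delta S+c$, which is smooth in $D$ and is the function
\eqref{f1} by \eqref{ker}. Finally $v-w=-h-S$, so \eqref{tele} gives
\[
u(\cdot,T)=z+(S-P_\tau S-P_\tau h)-\tau c=z-\Pi h-\tau c=z .
\]

{\it Step 2. Formula \eqref{f2}.}
Assume \eqref{hyp} with $A\tau<1$. The $j$th term of \eqref{b} is bounded by
$C(A\tau)^j$, so the series converges uniformly. Applying (H3) repeatedly,
we find
\[
\hat b(m)=\sum_{j=0}^\infty\frac{(\tau\lambda_m)^j}{j!}\,\hat z(m)
=e^{\tau\lambda_m}\hat z(m),\qquad\text{that is,}\qquad z=P_\tau b .
\]
Hence $f=\Delta P_\tau b+\Delta S+c$ lies in $C^\infty(\Db)\cap C_0(D)$. A
shift of the index gives
\[
\Delta z+\sum_{k=1}^\infty\Delta P_{k\tau}z
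=\sum_{k=1}^\infty\Delta P_{k\tau}b ,
\]
and by \eqref{ker} this turns \eqref{f1} into \eqref{f2}.

\smallskip
{\it Step 3. States reached by the free flow.}
Let $z=P_Tu_1$ and $T_0>0$. Choose $\sigma\in(\tau,T)$. Then
$\Delta^jz=P_{T-\sigma}\Delta^jP_\sigma u_1\in C_0(D)$. Since
$\lambda^je^{-\lambda\sigma}\le\sigma^{-j}j!$ for $\lambda\ge0$, (H1) and
(H2) give
\[
|\Delta^jz|\le C\|\Delta^jP_\sigma u_1\|_{L^2(D)}
\le C\sigma^{-j}j!\,\|u_1\|_{L^2(D)},
\]
with $C$ independent of $j$. So \eqref{hyp} holds with $A=1/\sigma$, and
$A\tau<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}, part (b)]
With $z=0$ and $\tau=T$, identity \eqref{mode} becomes
\begin{equation}\label{null}
\hat u_0(m)=\phi(\lambda_m)\hat f(m),\qquad
\phi(\lambda)=\int_0^Te^{\lambda s}\,ds
=\sum_{j=0}^\infty\frac{T^{j+1}}{(j+1)!}\,\lambda^j .
\end{equation}
Since $\phi(\lambda_m)\ge T$, the coefficients of $f$ are square summable,
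and so $f\in L^2(D)$. Lemma \ref{lelocal}, with $g=u_0$ and $h=f$, now gives
\eqref{key} and the first assertion. For the second, use the open set
$D\setminus\operatorname{supp}f$, which contains $D\setminus D_0$, and the
continuity of $u_0$.
\end{proof}

\section{Necessity of the corrections}

In this section we justify the changes (i)--(iv) listed in the introduction.
Nothing here is needed for the proof of Theorem \ref{thmain}.

\smallskip
(i). If $\tau=0$, the source has no effect, and only $z=P_Tu_0$ can be
reached.

\smallskip
(ii). Take $z=0$ and $u_0=\eta_m$ with $\lambda=\lambda_m>0$. Put
$q=e^{-\lambda\tau}\in(0,1)$. Then $b=0$, $c=0$ and
$v=e^{-\lambda T_0}\eta_m$. By \eqref{mode}, the only integrable control is
\[
f=\frac{\lambda q}{1-q}\,v=\lambda\,(q+q^2+q^3+\cdots)\,v .
\]
Formula \eqref{old} gives $\lambda(q^2+q^4+q^8+\cdots)v$ instead. So it
fails on every $D$ and for every $\tau>0$.

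The discrepancy arises at the end of the proof of \cite[Lemma 2.1]{Z}, where
the relation $f=P_\tau\Delta(b-v)+P_\tau f$ is iterated. That iteration
produces all positive multiples of $\tau$.

\smallskip
(iii). Take $D=\M$, $u_0=1$ and $z=0$. The integral in \eqref{old} vanishes,
whether it is written with $2^k$ or with $k$. But $f=0$ leaves $u\equiv1$.
The control is $f=c=1/\tau$.

\smallskip
(iv). Let $\partial D\ne\emptyset$, and let $z$ and $\tau>0$ satisfy the
hypotheses of \cite{Z} as quoted in the introduction. By Remark
\ref{reunique}, the only integrable control is $f=\Delta z+\Delta S$. Lemma
\ref{leseries} then shows that
\[
\Delta^jf-\Delta^{j+1}z\in C_0(D),\qquad j=0,1,2,\dots
\]
Thus $f\in C_0(D)$ if and only if $\Delta z\in C_0(D)$. By \eqref{decay},
every power of $\Delta$ maps the right hand sides of \eqref{old} and
\eqref{f2} into $C_0(D)$. So neither formula can hold unless
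$\Delta^jz\in C_0(D)$ for all $j$. Hence, among these final states, Theorem
\ref{thmain} proves \eqref{f2} for exactly those for which it is true.

The growth bound on $D$ does not imply this boundary condition. Let $D$ be
the arc $(0,\pi)$ of the unit circle and $z=x(\pi-x)$. The bound holds for
every $A>0$ with a suitable $C$, but the control equals $-2$ at both
endpoints.

\begin{remark}
The dyadic times, and the rapid convergence they offer, can be kept if the
sum is replaced by a product. Binary expansion of the integers below $2^N$
gives
\[
\prod_{j=0}^{N-1}(I+P_{2^j\tau})\,(P_\tau h-\Pi h)
=\sum_{k=1}^{2^N}(P_{k\tau}h-\Pi h).
\]
By \eqref{decay}, this differs from $S$ by $O(e^{-\mu2^N\tau})$ in every
$C^l(\Db)$.
\end{remark}

\section{Inversion of the heat flow, and a stronger form of part (b)}

We close with two more uses of Lemma \ref{lelocal}, with $D$ as in Theorem
\ref{thmain}. The first extends \cite[Proposition 4.1]{Z}, which treats
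$t>(1-e^{-1})T$. For descriptions of the range of $P_T$, see \cite{Lin2} and
\cite{CJ}.

\begin{proposition}
Let $u_0\in L^2(D)$ and $u(\cdot,t)=P_tu_0$. For every $t\in[0,T]$,
\[
u(\cdot,t)=\sum_{j=0}^\infty\frac{(t-T)^j}{j!}\,\Delta^ju(\cdot,T)
\quad\text{in } L^2(D).
\]
If $t>0$, the convergence is uniform on $\Db$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lelocal} with $\phi(\lambda)=e^{(T-t)\lambda}$. For the
uniform convergence, use the bound of Step 3 with $\sigma\in(T-t,T)$.
\end{proof}

The second statement uses one deeper result, which played no role above.
This is Aronszajn's theorem \cite{A}: a harmonic function on a connected
smooth Riemannian manifold that vanishes on a nonempty open set vanishes
identically. Passing to a harmonic function of one more variable is a known
device; see \cite{Lin} and \cite{LR}. For related work on controls that are
impulsive or piecewise constant in time, see \cite{QW} and \cite{WYZ}. We
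include the statement because its proof is now short, and we do not claim
that it is new.

\begin{proposition}
Let $u_0\in L^2(D)$, and let $f\in L^1(D)$ vanish a.e.\ on a nonempty open
set $U\subset D$. If \eqref{cp} with $T_0=0$ and $z=0$ has a solution
$u\in C((0,T],L^2(D))$, then $f=0$ and $u_0=0$.
\end{proposition}

\begin{proof}
By \eqref{null},
$|\hat f(m)|\le\frac2T\,e^{-\lambda_mT/2}\,|\hat u_0(m)|$. So
\[
W(x,r)=\sum_m\cosh\big(r\sqrt{\lambda_m}\big)\,\hat f(m)\,\eta_m(x)
\]
converges in $L^2(D)$, uniformly for $|r|<1$. Each term is harmonic on
$D\times(-1,1)$, and hence so is $W$. The power series of
$\cosh(r\sqrt\lambda)$ in $\lambda$ has nonnegative coefficients, so Lemma
\ref{lelocal} gives $W=0$ on $U\times(-1,1)$. By Aronszajn's theorem,
$W\equiv0$. Thus every $\hat f(m)$ vanishes, and by \eqref{null} so does
every $\hat u_0(m)$.
\end{proof}

\begin{thebibliography}{WYZ}

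\bibitem[A]{A} N. Aronszajn, {\it A unique continuation theorem for
solutions of elliptic partial differential equations or inequalities of
second order}, J. Math. Pures Appl. (9) 36 (1957), 235--249.

\bibitem[C]{C} I. Chavel, {\it Eigenvalues in Riemannian geometry}, Academic
Press, 1984.

\bibitem[CJ]{CJ} A.-E. Christensen and J. Johnsen, {\it Final value problems
for parabolic differential equations and their well-posedness}, Axioms 7
(2018), no. 2; arXiv:1707.02136.

\bibitem[DZ]{DZ} H. Dong and Q. S. Zhang, {\it Time analyticity for the heat
equation and Navier--Stokes equations}, J. Funct. Anal. 279 (2020), 108563.

\bibitem[FI]{FI} A. V. Fursikov and O. Yu. Imanuvilov, {\it Controllability
of evolution equations}, Lecture Notes Series 34, Seoul National University,
1996.

\bibitem[LR]{LR} G. Lebeau and L. Robbiano, {\it Contr\^ole exact de
l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995),
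335--356.

\bibitem[Lin]{Lin} F.-H. Lin, {\it A uniqueness theorem for parabolic
equations}, Comm. Pure Appl. Math. 43 (1990), 127--136.

\bibitem[Lin2]{Lin2} F.-H. Lin, {\it Remarks on a backward parabolic
problem}, Methods Appl. Anal. 10 (2003), 245--252.

\bibitem[N]{N} E. Nelson, {\it Analytic vectors}, Ann. of Math. (2) 70
(1959), 572--615.

\bibitem[PO]{PO} A. I. Prilepko and D. G. Orlovsky, {\it A semigroup
approach to a problem of determining the inhomogeneous term in evolution
equations}, Dokl. Akad. Nauk SSSR 305 (1989), no. 5, 1045--1049.

\bibitem[POV]{POV} A. I. Prilepko, D. G. Orlovsky and I. A. Vasin,
{\it Methods for solving inverse problems in mathematical physics}, Marcel
Dekker, 2000.

\bibitem[QW]{QW} S. Qin and G. Wang, {\it Controllability of impulse
controlled systems of heat equations coupled by constant matrices},
arXiv:1701.05717.

\bibitem[R]{R} W. Rundell, {\it Determination of an unknown non-homogeneous
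term in a linear partial differential equation from overspecified boundary
data}, Applicable Anal. 10 (1980), no. 3, 231--242.

\bibitem[T]{T} M. E. Taylor, {\it Partial differential equations I. Basic
theory}, 2nd ed., Springer, 2011.

\bibitem[V]{V} P. N. Vabishchevich, {\it Iterative computational
identification of a spacewise dependent the source in a parabolic
equations}, arXiv:1604.04443.

\bibitem[WYZ]{WYZ} G. Wang, D. Yang and Y. Zhang, {\it Time optimal
sampled-data controls for heat equations}, arXiv:1701.06116.

\bibitem[Z]{Z} Q. S. Zhang, {\it A formula for backward and control problems
of the heat equation}, arXiv:2005.08375 (2020).

\end{thebibliography}
\end{document}
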